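# Generative Conformal Prediction with Volume-Optimal Coverage Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative conformal methods cover a response by a union of balls around $K$ samples from a fitted model. ORCA, due to Zheng and Zhu, lets each radius depend on a density rank and minimizes the *sum* of the ball volumes. Optimizing the volume of the *union* was left open. We solve this problem for radius profiles with at most $w$ modes. For every generator, data distribution, dimension and norm, our algorithm returns a valid union of balls whose expected volume is within a factor $1+\varepsilon$ of the best such profile with slightly higher coverage. For fixed accuracy and $w$, it runs in time polynomial in $K$. It uses $O(w\log K)$ labelled examples, which is optimal. With an exact generator, its sets converge to the oracle level set without any smoothness assumption.

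The additive objective does not have this limit, contrary to the convergence claim made for ORCA. Even with exact density ranks, it fails for every non-spherical Gaussian and can exceed the oracle volume by an arbitrary factor. When ranks reveal little about location, we identify its actual limit. The volume of that limit is less than twice the oracle volume, and the constant two is sharp.

## 1 Introduction

Conformal prediction [2] turns any predictive model into a set with guaranteed coverage. Since validity is automatic, methods are compared by the size of their sets. For a model that can only be sampled, probabilistic conformal prediction (PCP) [3] places equal balls around $K$ generated responses. ORCA [1] ranks these responses by local density and learns one radius per rank.

Learning the radii is difficult because the balls overlap, and the overlap changes with the input. ORCA replaces the volume of the union by the sum of the volumes and solves a mixed-integer program. Its authors state that the result converges to the highest-density region (HDR), and they list the true union volume as future work. Three questions remain: (*i*) whether the true volume can be optimized efficiently, (*ii*) how much labelled data this takes, and (*iii*) what the additive objective loses.

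We answer them with Union-Volume Allocation (UVA), a three-stage procedure. The main contributions are:

1. *Optimization of the true volume.* UVA is a polynomial-time approximation scheme for the expected volume of the union, over profiles with a bounded number of modes. The guarantee holds at every $K$, does not depend on the dimension, and allows an arbitrarily wrong generator (Theorem 3).

2. *Optimal use of labels.* The number of labelled examples needed is $\Theta(w\log K)$. The lower bound applies to sets of any shape (Theorem 4). Unrestricted profiles are harder both statistically and, under a cryptographic assumption, computationally (Theorems 4 and 5).

3. *Oracle limit.* With an exact generator, UVA converges to the smallest set with the required marginal coverage (Theorem 6).

4. *Limit of the additive objective.* The additive objective is inconsistent and can be arbitrarily inefficient (Theorem 7). In a diffuse regime it converges to Koopman's random search, with a sharp factor of two in volume (Theorem 8).

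**Related Work.** PCP and a variant that discards low-density samples were introduced in [3]. Yang et al. [4] argue that PCP is asymptotically suboptimal and fit clusters instead. Zheng and Zhu [5] optimize the expected size over the number of samples per input, with equal radii within an input. Conformalized density estimates are known to approach the HDR [6].

Empirical volume minimization has statistical guarantees for classes of bounded complexity [7, 8], but these do not supply an efficient algorithm. The closest algorithmic results are those of Gao, Shan, Srinivas and Vijayaraghavan, whose benchmark with a coverage slack we adopt. They treat unions of intervals [9]. For a constant number of freely placed balls and a single distribution, they obtain a volume factor $\exp(d^{1/2+o(1)})$ [10]. Here the centres are given by the generator, their number is unbounded, and one profile must serve all inputs.

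Several tools are borrowed. Lemma 1 is an inequality of Kneser type, whose Euclidean case follows from Csikós [11]. We estimate volumes as in [12], enumerate shares of a common budget as in knapsack schemes [13], and build a cover before using labels as in [14]. Theorem 5 uses the Chebyshev approximation of OR [15, 16] and the reduction from DNF learning in [17]. The logarithmic allocation in Theorem 8 is Koopman's [18].

## 2 Preliminaries

Let $Y\in\mathbb R^d$ and fix any norm. Write $|A|$ for Lebesgue measure and $B(z;t)$ for the closed ball with centre $z$ and **volume** $t$. Labelled pairs $(X,Y)$ are i.i.d., and unlabelled inputs $X$ are also available.

At each input, a fixed generator returns samples $Z_1,\dots,Z_K$ with ranks $\sigma_1,\dots,\sigma_K\in[K]$. Any ranking rule is allowed, including rules with ties. *ORCA's ranks* sort the samples by increasing average distance $\bar D_k$ to their $m$ nearest neighbours.

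An *allocation* is a vector $v\in[0,\infty)^K$. It defines
$$
C_v=\bigcup_{k=1}^K B(Z_k;v_{\sigma_k}),\qquad \mathrm{Cov}(v)=\Pr(Y\in C_v),\qquad \mathrm{Vol}(v)=\mathbb E|C_v|.
$$
For a learned set $\hat C$, the quantities $\mathrm{Cov}(\hat C)$ and $\mathrm{Vol}(\hat C)$ average over a fresh test point, with the training data held fixed.

*Prediction Set Efficiency.* An allocation is *unimodal* if it is nondecreasing up to some rank and nonincreasing afterwards. It is *$w$-modal* if it is the pointwise maximum of $w$ unimodal allocations. Our benchmark is
$$
\mathrm{OPT}_w(\beta)=\inf\{\mathrm{Vol}(v): v\text{ is $w$-modal},\ \mathrm{Cov}(v)\ge\beta\}.
$$
The case $w=1$ already contains PCP, its filtered variant, and all profiles that give larger radii to denser samples. The case $w=K$ contains every allocation.

Throughout, $0<\gamma<\alpha<1$ and $0<\varepsilon,\delta\le 1/2$. We put $\eta=\varepsilon/9$, and $c_0$ denotes a sufficiently large absolute constant.

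## 3 Proposed Method

UVA rests on one structural fact: polynomially many allocations suffice to contain every relevant $w$-modal allocation, at almost no cost in volume. Once a rough scale is known, this list can be built without labels. Labels are then needed only to choose a member of the list.

> **Algorithm 1: UVA**
>
> **Input:** $n_1$ exploration pairs, $n_2$ calibration pairs, and unlabelled inputs.
>
> 1. Find a pilot volume on half of the exploration pairs. Form a grid of volumes and a Monte Carlo estimate of union volume.
> 2. Build the candidate list. Select the smallest candidate that covers enough of the other half.
> 3. Rescale the selected allocation on the calibration pairs.

### 3.1 Stage 1: Exploring Scale and Volume

Let $u$ be the smallest number such that the constant allocation $u$ covers at least a fraction $1-\alpha+\gamma/2$ of the first half of the exploration pairs. If $u=0$, set $\hat v=0$ and go to Stage 3. Otherwise define the *levels*
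$$
u(1+\eta)^j,\quad |j|\le J,\qquad J=\left\lceil \frac{\log(4K/(\eta\gamma))}{\log(1+\eta)}\right\rceil .
$$
The smallest and largest levels satisfy
$$
\ell_-\le \frac{\eta\gamma u}{4K},\qquad \ell_+\ge \frac{4Ku}{\gamma}. \tag{1}
$$
Rounding up to this grid is cheap however much the balls overlap.

**Lemma 1 (Dilation).** *For any centres $z_k$, volumes $t_k\ge0$ and $\lambda\ge1$,*
$$
\Big|\bigcup_k B(z_k;\lambda t_k)\Big|\le\lambda\,\Big|\bigcup_k B(z_k;t_k)\Big|.
$$

Put $W=2w(2J+1)$ and $N=\lceil c_0(\ell_+/\ell_-)^2(W\log(K+1)+\log(1/\delta))\rceil$. For each of $N$ unlabelled inputs, generate the samples, choose $k$ uniformly, and draw $Y'$ uniformly from $B(Z_k;\ell_+)$. Accept this trial with probability $1/\#\{j:Y'\in B(Z_j;\ell_+)\}$.

Let $\hat\mu$ give mass $K\ell_+/N$ to each accepted trial. Thus $\hat\mu(C)$ is the mass of accepted trials whose point $Y'$ lies in the set $C$ built from that trial's samples. It is an unbiased estimate of $\mathbb E|C|$ whenever $C\subseteq\bigcup_kB(Z_k;\ell_+)$.

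### 3.2 Stage 2: Volume-Optimal Allocation

For an *anchor* $a\in[K]$ and a level $\ell$, consider two increasing *chains* of allocations:
$$
0,\ \ell\mathbf 1_{[a,a]},\ \ell\mathbf 1_{[a,a+1]},\dots,\ell\mathbf 1_{[a,K]}
\qquad\text{and}\qquad
0,\ \ell\mathbf 1_{[a,a]},\ \ell\mathbf 1_{[a-1,a]},\dots,\ell\mathbf 1_{[1,a]}.
$$
A choice of $w$ anchors gives $W$ chains. The maximum of one element from each chain is $w$-modal. Conversely, every $w$-modal allocation taking values in the levels is such a maximum, with the anchors at the modes.

Discretizing each chain separately would give about $(W/\eta)^W$ candidates, which is superpolynomial in $K$. We instead discretize the *new* volume that each chain adds. These increments share a single budget.

**Candidate List.** Enumerate all choices of $w$ anchors, a level $T$, and nonnegative integers $k_1,\dots,k_W$ with $\sum_i k_i\le W/\eta+W$. For each choice, start from $v^0=0$. At step $i$, let $c_i$ be the largest element of chain $i$ such that
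$$
\hat\mu(C_{c_i}\setminus C_{v^{i-1}})\le k_i\,\eta T/W, \tag{2}
$$
and set $v^i=\max(v^{i-1},c_i)$. Add $v^W$ to the list.

**Proposition 2 (A Short List).** *The list has at most $K^w(2J+1)(4/\eta)^W$ members. Suppose that $v$ is $w$-modal, takes values in the levels, and has $\hat\mu(C_v)\le T$ for a level $T$. Then some member $\bar v$ of the list satisfies*
$$
\bar v\ge v\qquad\text{and}\qquad \hat\mu(C_{\bar v})\le\hat\mu(C_v)+\eta T .
$$

Call a member *admissible* if it covers at least a fraction $1-\alpha+\gamma/2$ of the second half of the exploration pairs. The constant allocation $u$ is also declared admissible. Let $\hat v$ minimize $\hat\mu(C_v)$ over the admissible allocations.

### 3.3 Stage 3: Calibration and Finite-Sample Guarantees

As in [1], we calibrate along a ray. Define the score $S(y)=\inf\{t\ge0:y\in C_{t\hat v}\}$. Let $\hat t$ be the $\lceil(n_2+1)(1-\alpha)\rceil$-th smallest calibration score, or $\infty$ if that index exceeds $n_2$. The prediction set is $\hat C=\{y:S(y)\le\hat t\}$. For finite $\hat t$, it is the union of balls $C_{\hat t\hat v}$.

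**Theorem 3 (Validity and Volume Optimality).** *For every distribution, generator, ranking rule, dimension and norm, $\Pr(Y_{\rm test}\in\hat C)\ge1-\alpha$. Moreover, let*
$$
H=\frac w\varepsilon\,\log\frac1\varepsilon\,\log\frac{K}{\varepsilon\gamma},\qquad
n_1\ge c_0\frac{H+\log(1/\delta)}{\gamma^2},\qquad n_2\ge c_0\frac{\log(1/\delta)}{\gamma^2}.
$$
*Then, with probability at least $1-\delta$,*
$$
\mathrm{Vol}(\hat C)\le(1+\varepsilon)\,\mathrm{OPT}_w(1-\alpha+\gamma). \tag{3}
$$
*The algorithm takes $e^{O(H)}\mathrm{poly}(n_1,n_2)$ operations. Generating a ranked sample, evaluating the norm, and drawing from the unit ball each count as one operation.*

For fixed $\varepsilon,\gamma,\delta$, this means $O(w\log K)$ labelled pairs and $K^{O(w)}$ operations. The factor in (3) applies to the volume itself, rather than its $d$-th root. The number of labels cannot be improved in order.

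**Theorem 4 (Lower Bound on Labels).** *Let $d=1$, $\alpha=\varepsilon=\delta=0.1$ and $\gamma=0.05$, and use ORCA's ranks with $m=\lceil\sqrt K\rceil$. There is $c>0$ such that, for all large $K$ and $w\le K^{1/6}$, any procedure satisfying validity and (3) for all distributions and generators needs at least $c\,w\log K$ labelled pairs. This holds for sets of any shape, with unlimited computation and unlabelled data.*

In particular, competing with all allocations requires $K^{\Omega(1)}$ labels.

**A Faster Relaxation.** The exponent of $K$ in Theorem 3 grows as $\varepsilon$ decreases. A linear program removes this dependence if other shapes are permitted.

**Theorem 5 (Fixed Exponent).**

*(a) For fixed $w,\varepsilon,\gamma,\delta$, validity and (3) can be achieved with $K^{o(1)}$ labelled pairs and $c(w,\varepsilon,\gamma,\delta)K^{w+O(1)}$ operations, where $O(1)$ is absolute. The output is a randomized set and need not be a union of balls.*

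*(b) Assume that local pseudorandom generators with every polynomial stretch exist, in the sense of [19, Assumption 2.1]. Then no algorithm achieves validity and (3) for $w=K$, $\delta=0.1$ and all $\alpha,\varepsilon,\gamma$ in time $c(\varepsilon,\gamma)K^{O(1)}$ with $c$ computable. This holds for $d=1$, ORCA's ranks, and sets of any shape whose membership can be tested within that time.*

### 3.4 Asymptotics: True and Additive Volume

Now suppose the generator is exact, so that the $Z_k$ are i.i.d. from the conditional density $p(\cdot\mid X)$. Assume only that the random variable $p(Y\mid X)$ has no atoms. Let $\tau^\star>0$ be the smallest number with $\Pr(p(Y\mid X)>\tau^\star)=1-\alpha$, and put
$$
L(x)=\{y:p(y\mid x)>\tau^\star\}.
$$
This set minimizes expected volume subject to marginal coverage $1-\alpha$. Without covariates it is the HDR, denoted $L$.

Let $m\to\infty$ and $m/K\to0$. With $\omega$ the volume of the unit ball, put
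$$
\hat p_k=\Big(\frac d{d+1}\Big)^d\frac{m}{K\omega\bar D_k^d}.
$$
The *pooled ranks* $\sigma_k=\min(K,\lceil\sqrt K\,\hat p_k\rceil)$ make densities comparable across inputs.

**Theorem 6 (Convergence to the Oracle).** *Let $K\to\infty$ and $\varepsilon,\gamma,\delta\to0$, with $w=1$ and $n_1,n_2$ as in Theorem 3. With pooled ranks,*
$$
\mathbb E\big[\,|\hat C\,\triangle\,L(X)|\ \big|\ \text{training data}\big]\to0\quad\text{in probability}.
$$
*Without covariates, the same holds for ORCA's ranks and for exact density ranks.*

We next consider the additive objective. There are no covariates, and samples are ranked by their true density. Let
$$
A_K=\min\Big\{\sum_r v_r:\ \mathrm{Cov}(v)\ge1-\alpha\Big\}. \tag{4}
$$
A sequence of allocations, indexed by $K$, is *additively optimal* if $\mathrm{Cov}(v)\ge1-\alpha-o(1)$ and $\sum_rv_r\le A_K+o(1)$. If $p$ is positive on the interior of a convex support, the output of ORCA has this property whenever $n_1,n_2$ grow fast enough (Appendix A.7).

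**Theorem 7 (Failure of the Additive Objective).**

*(a) Suppose $p(y)=p(-y)$ and $L$ is not, up to a null set, a ball centred at the origin. Then every sequence of allocations with bounded $\sum_rv_r$ satisfies $\liminf_K\mathbb E|C_v\triangle L|>0$. This includes all additively optimal sequences.*

*(b) For every $d$, $\alpha$ and $\Gamma$, there is a density, continuous and positive on a compact ball, for which every additively optimal sequence satisfies $\liminf_K\mathrm{Vol}(v)\ge\Gamma|L|$.*

The convergence proof in [1] reduces to program (4), using a proposition that identifies ORCA's ranks with exact density ranks with probability $1-o(1)$. A non-spherical Gaussian truncated to a large Euclidean ball meets the assumptions made there and those of Theorem 7(a). Hence that proposition and that convergence theorem cannot both hold. ORCA's finite-sample validity is unaffected.

The failure arises because randomly placed balls leave holes unless they overlap heavily, and (4) charges for every overlap. We can find the resulting limit when a rank says little about a sample's position. Write $Z_{(r)}$ for the sample of rank $r$, and let
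$$
a_r(y)=\Pr\big(y\in B(Z_{(r)};v_r)\ \big|\ p(Z_{(r)})\big).
$$
A sequence is *$\theta$-diffuse* if $\limsup_K\max_r\operatorname{ess\,sup}a_r(y)\le\theta$ for almost every $y$ with $p(y)>0$.

**Theorem 8 (Random-Search Limit).** *Define $\tau$, $\varphi$ and $A^\star$ by*
$$
\int\min(p,\tau)=\alpha,\qquad \varphi=(1-\tau/p)_+,\qquad A^\star=\int\log_+(p/\tau).
$$

*(a) We have $\limsup_KA_K\le A^\star$, even under a cap $v_r\le\kappa_K$ with $K\kappa_K\to\infty$.*

*(b) If a sequence is $\theta$-diffuse with $\theta<1/2$, has coverage at least $1-\alpha-o(1)$, and has $\sum_r v_r\le A^\star+o(1)$, then*
$$
\limsup_K\int\big|\Pr(y\in C_v)-\varphi(y)\big|\,dy\le\frac{6\sqrt\theta}{\tau}.
$$

*(c) We have $|L|<\int\varphi<2|L|$, and the constant $2$ cannot be lowered.*

For $\theta=0$, the limit misses each point of the HDR with probability $\tau/p(y)>0$. It recovers the lost coverage outside the HDR.

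## 4 Examples

The following are exact limit calculations. We report no experiments.

**Many Modes.** Let $p_0$ have compact support, and put $p(y)=\sum_{j=1}^bp_0(b^{1/d}(y-y_j))$. The quantities $\tau$, $A^\star$, $|L|$ and $\int\varphi$ do not depend on $b$. Place the copies so far apart that no ball of volume $A^\star+1$ meets two of them.

Given its density value, a sample is equally likely to lie in each copy. Every additively optimal sequence is therefore $(1/b)$-diffuse, with no cap on its radii. For large $b$, Theorem 8 describes the unrestricted program (4), and its volume ratio can be arbitrarily close to two.

**A Bivariate Gaussian.** Let $\alpha=0.1$, and scale area so that $|\{p>e^{-t}\}|=t$. Then $|L|=\log10$. Given its density value, a sample is a linear image of a uniform point on a circle. Allocations with vanishing radii are therefore $0$-diffuse.

Here $\tau=e^{-t_0}$ with $(1+t_0)e^{-t_0}=0.1$, and $\int\varphi=t_0-1+e^{-t_0}\approx2.910$. By Lemma 9 below, PCP has limiting volume $\int_0^\infty(1-e^{-\lambda e^{-t}})\,dt\approx2.880$, where $(1-e^{-\lambda})/\lambda=0.1$.

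| Method | Limiting volume relative to the oracle |
|---|---|
| Equal radii (PCP) | 1.251 |
| Additive objective, vanishing radii | 1.264 |
| UVA | 1 |

In this regime, optimizing the additive objective is slightly worse than using equal radii.

## 5 Discussion and Future Work

For profiles with boundedly many modes, the true volume can be optimized in polynomial time from logarithmically many labels. Doing so recovers the oracle limit that the additive objective misses.

The constants and exponents in our algorithms are large, so a practical solver remains to be found. We do not know whether one algorithm can combine a fixed exponent, $O(\log K)$ labels, and an output that is a union of balls. Finally, Theorems 7 and 8 use exact density ranks. Extending them to arbitrary allocations on nearest-neighbour ranks is open.

## References

[1] M. Zheng, S. Zhu. Generative conformal prediction with optimized coverage allocation. arXiv:2410.13735.

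[2] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[3] Z. Wang, R. Gao, M. Yin, M. Zhou, D. Blei. Probabilistic conformal prediction using conditional random samples. AISTATS, 2023.

[4] Q. Yang, Q. J. Zhu, J. Giezendanner, Y. Marzouk, S. Bates, S. Wang. Conformal prediction for generative models via adaptive cluster-based density estimation. arXiv:2601.22298.

[5] M. Zheng, S. Zhu. Sample-efficient generative conformal prediction. arXiv:2610.11349.

[6] J. Lei, J. Robins, L. Wasserman. Distribution-free prediction sets. *JASA*, 2013.

[7] C. Scott, R. Nowak. Learning minimum volume sets. *JMLR*, 2006.

[8] Y. Bai, S. Mei, H. Wang, Y. Zhou, C. Xiong. Efficient and differentiable conformal prediction with general function classes. ICLR, 2022.

[9] C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. ICML, 2025.

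[10] C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.

[11] B. Csikós. On the volume of the union of balls. *Discrete Comput. Geom.*, 1998.

[12] R. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 1989.

[13] C. Chekuri, S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.*, 2005.

[14] G. Benedek, A. Itai. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.*, 1991.

[15] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.

[16] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

[17] M. Kearns, R. Schapire, L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 1994.

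[18] B. Koopman. The theory of search III: The optimum distribution of searching effort. *Operations Research*, 1957.

[19] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021. arXiv:2101.08303.

[20] Y. Freund. Boosting a weak learning algorithm by majority. *Inform. Comput.*, 1995.

[21] D. Loftsgaarden, C. Quesenberry. A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.*, 1965.

## A Proofs

### A.1 Proof of Lemma 1

Let $r_k$ be the radius of $B(z_k;\lambda t_k)$. Assign each point $y$ of the enlarged union to the smallest index minimizing $\|y-z_k\|-r_k$. This partitions that union into cells $D_k\subseteq B(z_k;\lambda t_k)$.

Move a point of $D_k$ a distance $s$ along the segment towards $z_k$. The quantity for index $k$ falls by exactly $s$, and the quantity for any other index falls by at most $s$. The point therefore stays in $D_k$. It follows that
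$$
z_k+\lambda^{-1/d}(D_k-z_k)\subseteq D_k\cap B(z_k;t_k).
$$
These sets are disjoint, lie in the original union, and have total volume $\lambda^{-1}\sum_k|D_k|$. ∎

### A.2 Proof of Proposition 2

The number of integer vectors is
$$
\binom{\lfloor W/\eta\rfloor+2W}{W}\le\big(e(1/\eta+2)\big)^W\le(4/\eta)^W .
$$
Multiplying by the choices of anchors and of $T$ gives the size bound.

Choose anchors so that $v=\max_ic_i'$, with $c'_i$ in chain $i$. Put $\Delta=\eta T/W$. Run the construction, choosing successively
$$
k_i=\big\lceil\hat\mu(C_{c'_i}\setminus C_{v^{i-1}})/\Delta\big\rceil .
$$
Then $c'_i$ satisfies (2), so $c_i\ge c_i'$. Hence $C_{v^{i-1}}\supseteq\bigcup_{j<i}C_{c'_j}$, and
$$
\Delta\sum_ik_i\le\sum_i\hat\mu\Big(C_{c'_i}\setminus\bigcup_{j<i}C_{c'_j}\Big)+W\Delta=\hat\mu(C_v)+\eta T.
$$
In particular, $\sum_ik_i\le W/\eta+W$, so this vector is enumerated. Its output $\bar v=v^W$ dominates $v$. Summing (2) gives $\hat\mu(C_{\bar v})\le\Delta\sum_ik_i$. ∎

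### A.3 Proof of Theorem 3

Given $\hat v$, the calibration and test scores are exchangeable. This proves validity.

We have $W=O(w\varepsilon^{-1}\log(K/(\varepsilon\gamma)))$, so the list has $e^{O(H)}$ members. Also $N\le e^{O(H)}\log(2/\delta)$. Each member is built and evaluated in $\mathrm{poly}(K,W,N,n_1)$ operations, which proves the running time.

**Step 1: Four events.** Each of the following fails with probability at most $\delta/4$.

- (E1) On the first exploration half, every constant allocation has empirical coverage within $\gamma/8$ of its coverage. This is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.
- (E2) Every maximum $v$ of chain elements, for every choice of anchors, satisfies $|\hat\mu(C_v)-\mathrm{Vol}(v)|\le K\ell_-$. Given $u$, there are at most $K^w(K+1)^W$ such allocations. Each estimate averages $N$ independent variables in $[0,K\ell_+]$, so Hoeffding's inequality and a union bound apply.
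- (E3) On the second half, every list member has empirical coverage within $\gamma/8$ of its coverage. The list is independent of this half and has size $e^{O(H)}$.
- (E4) On the calibration pairs, $\hat v$ has empirical coverage within $\gamma/8$ of its coverage.

Assume all four hold. By (E1) and (E3), $\mathrm{Cov}(\hat v)\ge1-\alpha+3\gamma/8$. By (E4), at least $n_2(1-\alpha+\gamma/4)\ge\lceil(n_2+1)(1-\alpha)\rceil$ calibration scores are at most one. Thus $\hat t\le1$ and $\hat C\subseteq C_{\hat v}$.

It remains to bound $\mathrm{Vol}(\hat v)$. It is zero if $u=0$, so assume $u>0$.

**Step 2: The pilot locates the scale.** Take any $w$-modal $v^\star$ with $\mathrm{Cov}(v^\star)\ge1-\alpha+\gamma$. Put $V=\mathrm{Vol}(v^\star)$ and $v^\circ=\min(v^\star,4V/\gamma)$.

The truncation changes the set only if $|C_{v^\star}|>4V/\gamma$. Markov's inequality therefore gives
$$
\mathrm{Cov}(v^\circ)\ge1-\alpha+3\gamma/4. \tag{5}
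$$
The constant allocation $4V/\gamma$ covers at least as much, so (E1) gives $u\le4V/\gamma$. By (1),
$$
K\ell_-\le\eta V. \tag{6}
$$

**Step 3: A small admissible allocation exists.** If $V\ge Ku$, the constant allocation $u$ has expected volume at most $V$. By (E2) and (6), its estimate is at most $(1+\eta)V$.

If $V<Ku$, then $v^\circ\le\ell_+$. Round each coordinate up to a level to obtain $v'$. Applying a nondecreasing function to every coordinate preserves $w$-modality. Since $v'\le\max((1+\eta)v^\star,\ell_-)$, Lemma 1, (6) and (E2) give
$$
\mathrm{Vol}(v')\le(1+\eta)V+K\ell_-\le(1+2\eta)V,\qquad \hat\mu(C_{v'})\le(1+3\eta)V. \tag{7}
$$
Because $\ell_-\le2V\le\ell_+$, there is a level $T\in[2V,3V]$. Proposition 2 provides a member $\bar v\ge v'\ge v^\circ$ with $\hat\mu(C_{\bar v})\le(1+6\eta)V$. It is admissible by (5) and (E3).

**Step 4: Conclusion.** In both cases, $\hat\mu(C_{\hat v})\le(1+6\eta)V$. By (E2) and (6),
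$$
\mathrm{Vol}(\hat v)\le(1+7\eta)V\le(1+\varepsilon)V.
$$
The four events do not depend on $v^\star$, so we may take the infimum over $v^\star$. ∎

### A.4 Proof of Theorem 4

**Step 1: Encoding by ranks.** Take $N_0\le K^{1/3}$ blocks. Suppose the input assigns each block $t$ to a site $s_t\in10\mathbb Z$. The generator chooses $t$ uniformly and samples uniformly from the interval starting at $s_t+t/K$, of length $b_t=K^{-5(N_0+1-t)}$.

With probability $1-o(1)$, uniformly over inputs, two things hold:

- All cumulative block counts are within $K/(4N_0)$ of their means, by the DKW inequality. In particular, every block has more than $m$ samples.
- For every $t$, no two samples in block $t$ are closer than $K^{-3}b_t$, by a union bound over pairs.

On this event, nearest neighbours stay within blocks, and samples in block $t$ have $\bar D_k\in[K^{-3}b_t/2,\,b_t]$. These ranges are disjoint and increase with $t$. Hence rank $r_t=\lfloor(t-\tfrac12)K/N_0\rfloor$ belongs to block $t$. A ball of volume $1+o(1)$ at that rank covers the unit interval centred at $s_t$.

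**Step 2: The hard family.** Put $M=\lfloor K^{1/6}\rfloor$ and use $wM$ blocks, indexed by $(j,i)\in[w]\times[M]$. Let $X=(X_{ji})$ consist of independent fair bits. Take $2w$ distinct sites $s(j,0),s(j,1)$, and assign block $(j,i)$ to $s(j,X_{ji})$.

Draw hidden indices $i_1,\dots,i_w$ independently and uniformly from $[M]$. To generate $Y$, choose $j$ uniformly, then sample from the unit interval centred at $s(j,X_{ji_j})$. Placing one ball at each hidden block gives a $w$-modal allocation. Thus $\mathrm{OPT}_w(0.95)\le(1+o(1))w$.

**Step 3: Few labels leave the site unknown.** A labelled pair reveals $j$ and the bit $X_{ji_j}$. After $n_j$ pairs from group $j$, the posterior of $i_j$ is uniform on a set of size $1+\mathrm{Bin}(M-1,2^{-n_j})$.

Suppose there are at most $cw\log K$ pairs, with $c$ small. Then $n_j\le\frac12\log_2M$ with probability at least $0.99$. On that event, the size of the posterior support tends to infinity in probability.

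Let $\pi_j$ be the posterior probability that $X_{ji_j}=1$ at the test input. It is an average of fresh fair bits over that support. Consequently $\mathbb E|\pi_j-\frac12|\le0.01+o(1)$.

Let $a_{jb}$ be the length that the output covers in the unit interval at $s(j,b)$. Its posterior coverage is
$$
\frac1w\sum_j\big(\pi_ja_{j1}+(1-\pi_j)a_{j0}\big)\le\frac{|\hat C|}{2w}+\frac1w\sum_j\Big|\pi_j-\frac12\Big|.
$$
By (3), the event $\mathrm{Vol}(\hat C)\le1.2w$ has probability at least $0.9$. It is determined by the training data and the procedure's randomness, because the law of $X$ and the generator do not depend on the hidden indices.

The average coverage is therefore at most $0.1+0.6+0.01+o(1)<0.9$. Validity fails for some choice of the hidden indices. ∎

### A.5 Proof of Theorem 5

**Part (a).** Keep Stage 1, including its treatment of $u=0$. For each choice of anchors and level $T$, thin each chain as follows. For $k=0,\dots,\lceil W/\eta\rceil$, keep its largest element $c$ with $\hat\mu(C_c)\le k\eta T/W$. At most $M=W(\lceil W/\eta\rceil+1)$ sets are kept.

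Put $\rho=\min(\eta,\gamma/8)$ and $D=\lceil\frac12\sqrt W\log(2/\rho)\rceil$. Let $g$ range over linear combinations of indicators of intersections of between $1$ and $D$ kept sets. This space has dimension at most $F=(M+1)^D$. Since $W=O(\log K)$, we have $F=K^{o(1)}$.

Writing $\hat{\mathbb E}$ for the average over the second exploration half, solve the linear program
$$
\min_g\int g_+\,d\hat\mu\qquad\text{subject to}\qquad\hat{\mathbb E}\min(1,g(Y))\ge1-\alpha+\gamma/2. \tag{8}
$$
Among the solutions of these programs and the indicator of $C_u$, choose the function with the least objective. Put $f=\min(1,g_+)$.

Calibrate the score $U/f(y)$, where $U$ is uniform on $(0,1)$ and drawn afresh at each input. Validity follows from exchangeability. The set with score at most one has coverage $\mathbb Ef(Y)$ and expected volume $\mathbb E\int f$.

*Uniform convergence.* We have $f=\int_0^1\mathbf 1\{g\ge t\}\,dt$. For fixed kept sets, the sets $\{g\ge t\}$ have VC dimension at most $F+1$. There are at most $K^w(K+1)^M$ choices of kept sets, and the logarithm of this number is $K^{o(1)}$. The VC inequality therefore gives (E2) and (E3) for all these functions $f$, with $N=K^{4+o(1)}$ and $n_1=K^{o(1)}$. The running time follows because there are $K^w(2J+1)$ programs, each of size $K^{O(1)}$.

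*A good feasible point.* Take $v^\star$ and $V$ as in A.3. If $V\ge Ku$, the indicator of $C_u$ has objective at most $(1+\eta)V$.

Otherwise take $v'$ and $T$ from A.3. Round each of the $W$ chain elements of $v'$ up to the next kept element. Each adds at most $\eta T/W$ to $\hat\mu$. We obtain kept sets $A_1,\dots,A_W$ whose union contains $C_{v'}$ and has $\hat\mu$-measure at most $(1+6\eta)V$.

With $\mathsf T_D$ the Chebyshev polynomial, define
$$
P(x)=1-\mathsf T_D\Big(\frac{W+1-2x}{W-1}\Big)\Big/\mathsf T_D\Big(\frac{W+1}{W-1}\Big).
$$
The denominator is at least $\frac12e^{2D/\sqrt W}\ge1/\rho$. Hence $P(0)=0$ and $|P-1|\le\rho$ on $[1,W]$.

The function $g=P(\sum_i\mathbf 1_{A_i})$ belongs to our space. It vanishes outside the union and is within $\rho$ of one inside it. By (5) and (E3), it is feasible for (8), with objective at most $(1+\eta)(1+6\eta)V$.

The selected $f$ therefore satisfies $\mathbb E\int f\le(1+9\eta)V$ and $\mathbb Ef(Y)\ge1-\alpha+3\gamma/8$. As in A.3, the calibrated threshold is at most one. This proves (3).

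**Part (b).** Under the stated assumption, for every $k(n)\to\infty$, DNF formulas with $k(n)$ terms on $n$ variables cannot be PAC-learned in polynomial time [19, Theorem 3.1].

Consider a $k$-term formula and any distribution on its inputs. We may assume the formula is true with probability at least $1/3$, since otherwise a constant is a weak predictor. Then some term is true with probability at least $1/(3k)$.

Use the encoding of A.4 with $N_0=2n+1$, $K=N_0^3$, and two sites, $0$ and $10$. One block is always at site $0$. Each literal has a block, placed at $0$ if the literal is true and at $10$ otherwise. Let $Y$ be uniform on the unit interval at $0$ if the formula is true, and on the unit interval at $10$ otherwise. These data can be simulated in polynomial time from examples of the formula.

Place balls at the fixed block and at the literals of the chosen term. Site $0$ is covered, and site $10$ is covered exactly when the term is false, apart from an event of probability $o(1)$. This allocation has coverage $1-o(1)$. Its expected volume is at most $2-1/(4k)$ once $n$ is large relative to $k$.

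Run the supposed algorithm with $\alpha=\varepsilon=2\gamma=1/(80k)$. By (3), validity and Markov's inequality, with probability at least $0.65$,
$$
\mathrm{Cov}(\hat C)\ge1-4\alpha,\qquad \mathrm{Vol}(\hat C)\le(1+\varepsilon)\Big(2-\frac1{4k}\Big).
$$
To classify a new input, test one uniform point from each unit interval for membership. If exactly one is covered, predict its site. Otherwise toss a coin. The accuracy is at least
$$
\frac12+\mathrm{Cov}(\hat C)-\frac12\mathrm{Vol}(\hat C)\ge\frac12+\frac1{16k}.
$$
Boosting [20] now learns $k$-term formulas in time $c'(k)$ times a fixed polynomial, with $c'$ computable. For $k(n)$ growing slowly enough, this contradicts [19]. ∎

### A.6 Proof of Theorem 6

**Lemma 9.** *Let $Z_1,\dots,Z_K$ be i.i.d. with density $p$, and let $h:[0,\infty)\to[0,\infty)$ be bounded and continuous. Suppose nonnegative random numbers $h_k$ satisfy*
$$
\mathbb E\,\frac1K\sum_k|h_k-h(p(Z_k))|\to0. \tag{9}
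$$
*Then $y\mapsto\Pr\big(y\in\bigcup_kB(Z_k;h_k/K)\big)$ converges to $1-e^{-p\,h(p)}$ in $L^1(dy)$ and in $L^1(p\,dy)$.*

*Proof.* Replacing $h_k$ by $h(p(Z_k))$ changes the union by a set of volume at most $K^{-1}\sum_k|h_k-h(p(Z_k))|$. After this replacement, the inclusion probability is $1-(1-\lambda_K(y)/K)^K$, where
$$
\lambda_K(y)=K\int p(z)\,\mathbf 1\{z\in B(y;h(p(z))/K)\}\,dz .
$$
Let $y$ be a Lebesgue point of $p$, and let $0<t<h(p(y))$. On all but a vanishing fraction of $B(y;t/K)$, the value $p(z)$ is close to $p(y)$ and $h(p(z))>t$. Hence $\liminf_K\lambda_K\ge p\,h(p)$ almost everywhere.

Since $\int\lambda_K=\int p\,h(p)$, Scheffé's argument gives $\lambda_K\to p\,h(p)$ in $L^1$. The maps $\lambda\mapsto1-(1-\lambda/K)_+^K$ are 1-Lipschitz, are bounded by $\lambda$, and converge to $1-e^{-\lambda}$. This proves convergence in $L^1(dy)$. Convergence in $L^1(p\,dy)$ follows because the probabilities are bounded. ∎

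**Step 1: The rankings satisfy (9).** We use the standard nearest-neighbour argument [21]. At a Lebesgue point $z$ with $p(z)>0$, the mass of $B(z;t)$ is $(1+o(1))p(z)t$ as $t\to0$. The masses of the balls reaching successive neighbours are uniform order statistics. So, for each $\rho>0$, the $j$-th neighbour distance is
$$
(1+o_P(1))\big(j/(K\omega p(z))\big)^{1/d},\qquad\text{uniformly for }\rho m\le j\le m .
$$
The earlier distances are smaller. Averaging and letting $\rho\to0$ gives $\hat p_1-p(Z_1)\to0$ in probability.

For pooled ranks, (9) follows with $h_k=h(\sigma_k/\sqrt K)$.

For ORCA's ranks or exact ranks, let $s:(0,1)\to(0,\infty)$ be the nonincreasing quantile function of $p(Z_1)$. The empirical laws of the $\hat p_k$ and of the $p(Z_k)$ converge weakly, in probability, to the law of $p(Z_1)$. Their quantile functions therefore converge to $s$ in measure. Thus (9) holds with $h_k=h(s(\sigma_k/(K+1)))$.

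In all three cases, $h_k/K$ is an allocation evaluated at $\sigma_k$. This allocation is monotone if $h$ is monotone.

**Step 2: The benchmark approaches the oracle.** Put $R=p(Y\mid X)$. Fix $0<t<\tau^\star$, and take $h(r)=M\min(1,(r-t)_+)$. Apply Lemma 9 at each input and average, which is allowed because the volumes are at most $M$.

The limiting coverage is $\mathbb E(1-e^{-Rh(R)})$. It exceeds $1-\alpha$ for large $M$, since $\Pr(R>t)>1-\alpha$. The limiting volume is at most
$$
\mathbb E\big|\{p(\cdot\mid X)>t\}\big|=\mathbb E\big[\mathbf 1\{R>t\}/R\big].
$$
Letting $t\uparrow\tau^\star$ shows that $\limsup_K\mathrm{OPT}_1(1-\alpha+\gamma)\le\mathbb E|L(X)|$.

**Step 3: Volume determines shape.** With probability tending to one, Theorem 3 gives $\mathrm{Vol}(\hat C)\le\mathbb E|L(X)|+o(1)$. The DKW inequality for the calibration scores gives $\mathrm{Cov}(\hat C)\ge1-\alpha-o_P(1)$. Conditionally on the training data,
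$$
\mathbb E\int_{\hat C\triangle L(X)}|p(y\mid X)-\tau^\star|\,dy=\tau^\star\big(\mathrm{Vol}(\hat C)-\mathbb E|L(X)|\big)-\big(\mathrm{Cov}(\hat C)-1+\alpha\big).
$$
The left side is nonnegative, so it is $o_P(1)$. For $0<\rho<\tau^\star$, the expected symmetric difference is therefore at most
$$
\mathbb E\big[\mathbf 1\{|R-\tau^\star|\le\rho\}/R\big]+o_P(1)/\rho .
$$
The first term vanishes as $\rho\to0$, because $R$ has no atoms. ∎

### A.7 Proof of Theorem 7

**A bound on uncovered volume.** Let $p$ be even. Put $\bar v=\max_rv_r$ and $\Lambda(y)=\sum_r\Pr(y\in B(Z_{(r)};v_r))$, so that $\int\Lambda=\sum_rv_r$.

Given the pairs $\{Z_{(r)},-Z_{(r)}\}$, the signs are independent and uniform. By the triangle inequality, a point $y\notin B(0;\bar v)$ cannot lie in both $B(z;v_r)$ and $B(-z;v_r)$. Each ball thus covers $y$ with conditional probability $0$ or $1/2$.

For these two values, $1-a=4^{-a}$. Jensen's inequality gives $\Pr(y\notin C_v)\ge4^{-\Lambda(y)}$. Applying it again, for any set $A$ of finite positive volume disjoint from $B(0;\bar v)$,
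$$
\mathbb E|A\setminus C_v|\ge|A|\,4^{-\sum_rv_r/|A|}. \tag{10}
$$

**Part (a).** Suppose $\mathbb E|C_v\triangle L|\to0$ along a subsequence. Pass to a further subsequence on which $\bar v\to v_\infty$.

For each $\rho>0$, apply (10) to $A=L\setminus B(0;v_\infty+\rho)$. It forces $|A|=0$, so $L\subseteq B(0;v_\infty)$ up to a null set. On the other hand, $|C_v|\ge\bar v$ gives $|L|\ge v_\infty$. Hence $L$ is that ball, a contradiction.

Additively optimal sequences have bounded sums by Theorem 8(a).

**Part (b).** Put $t(y)=\omega\|y\|^d$, which maps Lebesgue measure on $\mathbb R^d$ to Lebesgue measure on $[0,\infty)$. Fix a small $\rho>0$, and let $\kappa=(\rho/2)4^{-6/\rho}$.

Take $p(y)=f(t(y))$. Here $f$ is a continuous positive density on a long interval $[0,T]$, $T>2$, whose level sets are null and which satisfies:

- $f$ has its unique maximum at $0$;
- $f$ gives mass $1-\alpha$ to $I=[0,\rho]\cup[1-\rho,1]$;
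- $f\ge1$ on an interval $I'\subset(1-\rho,1)$ of length $\rho/2$;
- $f\le\kappa/6$ outside $I$.

Two narrow peaks on a low, long background have these properties. Clearly $|L|\le2\rho$.

Since $Z_{(1)}\to0$ in probability, the allocation $(2,0,\dots,0)$ has coverage tending to $\int_0^2f>1-\alpha$. An additively optimal sequence therefore has $\sum_rv_r\le3$ eventually.

Suppose $\bar v<1-\rho$. Applying (10) to $A=t^{-1}(I')$ shows that at least $\kappa$ of the mass in $t^{-1}(I)$ is missed. At most $3\kappa/6$ is covered elsewhere. Thus $\mathrm{Cov}(v)\le1-\alpha-\kappa/2$, which is impossible for large $K$.

Hence $\mathrm{Vol}(v)\ge\bar v\ge1-\rho$. Choose $\rho$ so that $(1-\rho)/(2\rho)\ge\Gamma$. ∎

**Relation to finite-sample ORCA.** Fix $K$, and suppose $p$ is positive on the interior of its convex support. The function $\mathrm{Cov}$ is continuous. It is also strictly increasing along rays while its value lies in $(0,1)$. Indeed, a finite union of balls that covers part but not all of a connected open set has a boundary point there, and enlargement adds positive mass near that point.

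Empirical coverage converges uniformly in $v$, because complements of orthants form a VC class. These facts imply that, as $n_1\to\infty$, ORCA's Stage 2 solutions approach the compact set of minimizers of (4). Each minimizer has coverage exactly $1-\alpha$. Strict increase along rays then makes the calibration factor tend to one as $n_1,n_2\to\infty$. A diagonal choice of $n_1(K)$ and $n_2(K)$ gives an additively optimal sequence almost surely.

### A.8 Proof of Theorem 8

**Part (a).** For $0<t<\tau$, take $h(r)=\log_+(r/t)/r$ and use the allocation from Step 1 of A.6. Its entries are $O(1/K)$, and their sum tends to $\int\log_+(p/t)$. By Lemma 9, its coverage tends to $1-\int\min(p,t)>1-\alpha$. Let $t\uparrow\tau$.

**Part (b).** Fix $\theta'\in(\theta,1/2)$. Let $G$ be the set of $y$ with $p(y)>0$ and $\max_ra_r(y)\le\theta'$ almost surely. Then $\mathbf 1_G\to1$ almost everywhere on $\{p>0\}$. Put $q(y)=\Pr(y\notin C_v)$, and define $\Lambda$ as in A.7.

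Given all the sorted density values, the ranked samples are independent. Thus $q(y)=\mathbb E\prod_r(1-a_r(y))$. The bound $-\log(1-a)\le a/(1-a)$ and Jensen's inequality give
$$
\log\frac1{q(y)}\le\frac{\Lambda(y)}{1-\theta'}\qquad(y\in G). \tag{11}
$$

Consider $\Psi_y(t)=\log(1/t)+p(y)t/\tau$ on $(0,1]$. Its minimizer is $q^\star(y)=1-\varphi(y)$, and $\int\Psi_y(q^\star(y))\,dy=A^\star+\alpha/\tau$. Put $\Delta(y)=\Psi_y(q(y))-\Psi_y(q^\star(y))\ge0$.

Use (11), $\int\Lambda\le A^\star+o(1)$, $\int pq\le\alpha+o(1)$, and $A^\star\le1/\tau$. They give
$$
\int_G\Delta+\int_{G^c}\Lambda\le\frac{A^\star}{1-\theta'}-A^\star+o(1)\le\frac{2\theta'}\tau+o(1). \tag{12}
$$
We bound $|q-q^\star|$ on three regions.

- On $G\cap\{p>\tau/2\}$, the bound $\Psi_y''\ge1$ gives $|q-q^\star|^2\le2\Delta$. This region has volume at most $2/\tau$. By Cauchy–Schwarz, it contributes at most $\sqrt{8\theta'}/\tau+o(1)$.
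- On $G\cap\{p\le\tau/2\}$, we have $q^\star=1$ and $\Delta\ge(1-q)/2$.
- On $G^c$, we have $|q-q^\star|\le\Lambda+\varphi$, and $\int_{G^c}\varphi\to0$.

By (12), the last two regions contribute at most $4\theta'/\tau+o(1)$ together. The total is at most $6\sqrt{\theta'}/\tau+o(1)$. Let $\theta'\downarrow\theta$.

**Part (c).** We have $\int p\varphi=1-\alpha=\int_Lp$. Since $\varphi<1$ on $L$,
$$
\tau^\star\Big(\int\varphi-|L|\Big)=\int(\varphi-\mathbf 1_L)(\tau^\star-p)>0 .
$$
For the upper bound, $\varphi$ vanishes unless $p>\tau$. Therefore
$$
\int_{L^c}\varphi\le\frac1\tau\int_{L^c}p\varphi=\frac1\tau\int_Lp(1-\varphi)=\frac1\tau\int_L\min(p,\tau)\le|L|.
$$
Adding $\int_L\varphi<|L|$ gives $\int\varphi<2|L|$.

For sharpness, let $p=1-\alpha$ on a bounded set of volume one, and $p=\alpha/V$ on a disjoint bounded set of large volume $V$. Then $|L|=1$ and $\tau=\alpha/(1+V)$, so
$$
\int\varphi=1-\frac{\tau}{1-\alpha}+\frac V{1+V}\longrightarrow2\qquad(V\to\infty).
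$$
An arbitrarily small perturbation, preserving the mass of each part, makes $p(Y)$ atomless. It leaves $L$ unchanged and changes $\int\varphi$ arbitrarily little. ∎
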